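# The Price of Static Portfolios of Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

A portfolio runs $n$ algorithms on one processor until one of them solves the instance. Its schedule is static if the processor shares never change. The best static schedule can be $n$ times slower on average than the best dynamic one, yet Petrik and Zilberstein observed no significant loss on SAT. We determine the worst-case loss when the difficulty of an instance is independent of the relative runtimes of the algorithms, whose distribution is arbitrary. The loss is then at most $2+\ln n$. For every difficulty distribution it equals, up to absolute constants, the capacity of an interval of length $\ln n$ under an explicit kernel. For widely spread unimodal workloads this formula is asymptotically exact. Without unimodality it is asymptotically correct within a factor of 4, and that factor is optimal. We also give an upper bound that requires no independence, and show that static schedules are exactly minimax optimal when the difficulty is unknown.

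**Keywords:** algorithm portfolios, static and dynamic schedules, heavy-tailed runtimes

## 1 Introduction

Solvers for hard decision problems differ greatly in which instances they find easy, so it often pays to run several of them together [5]. The designer must then divide the processor among them. A *static* schedule gives each algorithm a fixed share. A *dynamic* schedule changes the shares as time passes.

Petrik and Zilberstein [11] developed methods for learning static schedules. They reported that dynamic schedules were harder to compute and gave no significant improvement on their 23 SAT solvers. Worst-case analysis does not predict this. Suppose instance $j$ has probability proportional to $R^{-j}$ and is solved only by algorithm $j$, in time $R^j$. As $R$ grows, running the algorithms in order becomes $n$ times faster than any static schedule. This is the largest possible gap, since equal shares lose at most a factor of $n$.

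In that example, the difficulty of an instance identifies the right algorithm. Our goal is to determine how much a dynamic schedule can gain when difficulty carries no such information. We write the runtimes on an instance as a *difficulty* times a *profile* of relative runtimes, and take the two to be independent. Multivariate regularly varying distributions, the standard model of joint heavy tails, have this form in the limit of large values [12]. The profile distribution is unrestricted, so the algorithms may be arbitrarily correlated.

The answer depends on how well the difficulty distribution can be distinguished from its rescalings. Let $f$ be the density of log-difficulty, with instances weighted by their difficulty. Define

$$\frac1{C_f(\Delta)}=\min_b\iint\left[\int\min\{f(a-y),f(a-y')\}\,da\right]b(dy)\,b(dy'),$$

where $b$ ranges over probability measures on $[0,\Delta]$. We prove that the worst-case ratio of static to dynamic expected time is $C_f(\ln n)$, in two senses:

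- The formula is asymptotically exact for unimodal densities of growing width (Theorem 6.1).
- After smoothing over a unit window, it holds up to absolute constants for every distribution and every $n$ (Theorem 6.3).

For lognormal difficulty with parameter $\sigma$, the ratio is $\Theta(1+\ln n/(1+\sigma))$. For Pareto difficulty with index $\alpha$ near 1, it is asymptotically $1+\frac12(\alpha-1)\ln n$.

Among earlier work, Sayag, Fine and Mansour [13] studied both kinds of schedule, under the names resource-sharing and task-switching. Streeter, Golovin and Smith [14] gave a 4-approximation for the best dynamic schedule, building on min-sum set cover [3]. Finkelstein, Markovitch and Rivlin [4] optimized dynamic schedules for anytime algorithms. The closest comparison of the two classes that we know is Arikan's guessing inequality [1]. In our terms, it bounds the ratio by $1+\ln n$ when the difficulty is constant and exactly one algorithm solves each instance. When an adversary chooses both difficulty and profile, equal shares are known to be optimal [2, 6]. These results do not address general profile distributions or the effect of the difficulty distribution.

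Section 2 sets up the model. Section 3 converts dynamic schedules into static ones. Section 4 proves the capacity upper bounds, and Section 5 constructs hard domains. Section 6 combines them into the main theorems, and Section 7 evaluates these for common distributions.

## 2 Framework

An *instance* is a vector $\tau\in(0,\infty]^n$ of runtimes. Its *difficulty* is $d=\min_j\tau_j$, assumed finite, and its *profile* is $v=\tau/d$. A *domain* is a distribution over instances. As in [11], algorithms can be suspended and resumed at no cost. The scheduler observes only whether an algorithm has finished.

**Definition 2.1.** For $s\in[0,\infty)^n$, let $|s|=\sum_js[j]$ and $T_s(\tau)=\min_j\tau_j/s[j]$, where division by zero gives $\infty$. A *static schedule* is such a vector with $|s|\le1$.

**Definition 2.2.** A *dynamic schedule* is a coordinatewise nondecreasing function $w:[0,\infty)\to[0,\infty)^n$ with $w(0)=0$ and $|w(t')-w(t)|\le t'-t$ for $t\le t'$. Its solution time $T_w(\tau)$ is the first $t$ at which $w_j(t)\ge\tau_j$ for some $j$.

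**Definition 2.3.** The *workload* of a domain with finite mean difficulty is the distribution of $(v,z)$, where $z=\ln d$ and instances are reweighted in proportion to $d$.

From now on, expectations refer to the workload. The mean solution time of $w$ on the domain, divided by the mean difficulty, is

$$\operatorname{cost}(w)=\mathbf E\left[e^{-z}T_w(e^zv)\right].$$

We allow any distribution of $(v,z)$ as a workload. Omitting the reweighting therefore gives the same results for the mean slowdown $T_w/d$. Define

$$\mathrm{Stat}=\min_{|s|\le1}\mathbf E[T_s(v)],\qquad \mathrm{Dyn}=\inf_w\operatorname{cost}(w).$$

The minimum exists by Fatou's lemma and compactness, and $1\le\mathrm{Dyn}\le\mathrm{Stat}\le n$. Choosing a schedule at random improves neither value.

**Definition 2.4.** A workload is *separable* if $v$ and $z$ are independent. The *price of static schedules* $\Pi(n,\mu)$ is the supremum of $\mathrm{Stat}/\mathrm{Dyn}$ over separable workloads with $n$ algorithms and $z\sim\mu$.

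A domain with independent $d$ and $v$ has a separable workload.

The *snapshot* of $w$ at log-time $u$ is the static schedule $s_u=e^{-u}w(e^u)$. By definition, $T_w(\tau)>e^u$ if and only if $T_{s_u}(\tau)>e^u$. Integrating the tail of $e^{-z}T_w(e^zv)$ gives

$$\operatorname{cost}(w)=\int_{-\infty}^{\infty}e^y\,\mathbf P\left[T_{s_{z+y}}(v)>e^y\right]dy.\tag{1}$$

**Lemma 2.5.** *Adding a constant to $z$ changes neither $\mathrm{Stat}$ nor $\mathrm{Dyn}$. Adding a random variable with values in $[0,\eta]$ preserves $\mathrm{Stat}$ and increases $\mathrm{Dyn}$ by a factor of at most $e^\eta$.*

*Proof.* The value $\mathrm{Stat}$ depends only on $v$. The schedule $w'(t)=e^\eta w(e^{-\eta}t)$ satisfies $T_{w'}(e^\eta\tau)=e^\eta T_w(\tau)$. Both claims follow, using for the second that solution times are monotone in $\tau$. □

**Definition 2.6.** The *overlap* of a probability density $f$ is $\kappa_f(y)=\int\min\{f(z),f(z+y)\}\,dz$. Its *capacity* $C_f(\Delta)$ is the reciprocal of the minimum of $\iint\kappa_f(y-y')\,b(dy)\,b(dy')$ over probability measures $b$ on $[0,\Delta]$. We call $f$ *unimodal* if every set $\{f>h\}$ is an interval.

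For general similarity kernels, this notion of capacity is known as maximum diversity [8].

**Lemma 2.7.** *The function $C_f$ is finite, continuous, nondecreasing and subadditive, and $C_f(0)=1$. If $f(z)=\mu((z-1,z])$ for a distribution $\mu$, then $C_f(k)\le4k$ for integers $k\ge1$.*

*Proof.* The kernel is nonnegative and $\kappa_f(0)=1$. It is uniformly continuous because translation is continuous in $L^1$. In particular, the minimum is attained.

Split an interval into parts of lengths $\Delta$ and $\Delta'$, and let $b$ give them masses $q$ and $1-q$. The double integral is at least

$$\frac{q^2}{C_f(\Delta)}+\frac{(1-q)^2}{C_f(\Delta')}\ge\frac1{C_f(\Delta)+C_f(\Delta')}.$$

This proves subadditivity. Finiteness follows because $\kappa_f\ge1/2$ near zero. Monotonicity is immediate, and dilating $b$ proves continuity.

For the last claim, $\kappa_f(y)\ge\int\mu((z+y-1,z])\,dz=1-y$ when $0\le y\le1$. Hence $C_f(1/2)\le2$, and subadditivity applies. □

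## 3 The Snapshot Algorithm

We first give an explicit conversion, which combines snapshots taken at geometrically spaced times. The random offset is a standard device in online search [7]. Cutting a unimodal density into uniform layers, each with its own shifted lattice, follows Wilson's multishift coupling [15].

Figure 1 describes the conversion when $z$ is uniform on $(c,c+L)$. We write $\mathbf 1$ for the all-ones vector.

> 1. Draw $\phi$ uniformly from $[0,L)$, and set $y_i=\phi+(i-1)L$ for $i\ge0$.
> 2. Let $k$ be the number of $i\ge1$ with $y_i<\ln n$, and set $t_i=\exp(c+y_{i+1})$.
> 3. Set $s=\dfrac{w(t_0)}{t_0}+\displaystyle\sum_{i=1}^k\frac{w(t_i)-w(t_{i-1})}{t_i}+e^{-y_{k+1}}\mathbf 1$.
> 4. Return $s/|s|$.

Figure 1: The snapshot algorithm.

**Theorem 3.1.** *For every $\mu$, we have $\Pi(n,\mu)\le2+\ln n$. If $\mu$ has a unimodal density bounded by $\rho$, then*

$$\Pi(n,\mu)\le1+\rho\,(1+\ln n).$$

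*Proof.* First let $\mu$ be uniform on $(c,c+L)$, and apply the algorithm to any $w$. The mean of $k$ is $(\ln n)/L$, and $y_{k+1}$ is uniform on $[\ln n,\ln n+L)$. Therefore

$$\mathbf E_\phi|s|\le1+\frac{1-e^{-L}}L(1+\ln n).$$

Also $s\ge w(t_i)/t_i$ for every $i\le k$, and $T_s(v)\le e^{y_{k+1}}$.

Fix $y\ge0$, and let $i$ satisfy $y_i\le y<y_{i+1}$. Then $z=c+y_{i+1}-y$ has distribution $\mu$, and $t_i=e^{z+y}$. If $T_s(v)>e^y$, then $i\le k$, and so $T_{s_{z+y}}(v)>e^y$. Thus

$$\mathbf P_{\phi,v}[T_s(v)>e^y]\le\mathbf P\left[T_{s_{z+y}}(v)>e^y\right].$$

This also holds for $y<0$, where the right side is 1. By (1), $\mathbf E_{\phi,v}[T_s(v)]\le\operatorname{cost}(w)$. For each $\phi$ we have $\mathbf E_v[T_s(v)]\ge\mathrm{Stat}/|s|$. Jensen's inequality gives

$$\operatorname{cost}(w)\ge\frac{\mathrm{Stat}}{1+\min\{1,1/L\}(1+\ln n)}.\tag{2}$$

The cost is linear in $\mu$. A unimodal density is a mixture of the uniform distributions on the intervals $\{f>h\}$. If these have lengths $L_h$, the mixing weights are $L_h\,dh$. The mean of $1/L_h$ is then at most $\rho$, so (2) and Jensen's inequality prove the second claim.

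For arbitrary $\mu$, add to $z$ an independent uniform variable on $[0,\eta]$. The result is a mixture of uniform distributions. By (2) and Lemma 2.5, $\Pi(n,\mu)\le e^\eta(2+\ln n)$. Let $\eta\to0$. □

## 4 Capacity Bounds

The sharp bound comes from a duality argument. We derive a measure from the static optimization problem and show that its energy is at most the cost of every dynamic schedule.

### 4.1 Certificates

Here the workload need not be separable. We assume that $z$ has a conditional density $f_v$ given $v$. By Lemma 2.5, this can always be arranged by smoothing.

For any vector $s\ge0$, define a measure on pairs $(v,y)$ by

$$M_s(J)=\mathbf E_v\int \mathrm I\{(v,y)\in J\}\,\mathrm I\{T_s(v)>e^y\}\,e^y\,dy.$$

Its total mass is $\mathbf E[T_s(v)]$, and $M_{s+s'}\le M_s$ for all $s'\ge0$. Since $T_{gs}=T_s/g$, optimizing over the scale $g$ gives

$$\min_{s\ge0}\bigl(|s|+\mathbf E[T_s(v)]\bigr)=2\sqrt{\mathrm{Stat}}.\tag{3}$$

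**Definition 4.1.** A finite measure $\beta$ on pairs $(v,y)$ *certifies* a set $J$ if

$$|s|+M_s(J)\ge2\beta(J)\qquad\text{for all }s\ge0.$$

Let $J(a,h)=\{(v,y):f_v(a-y)>h\}$. The *energy* of $\beta$ is

$$\begin{aligned}\mathcal E(\beta)&=\int_0^\infty\!\!\int\beta(J(a,h))^2\,da\,dh\\&=\iint\left[\int\min\{f_v(a-y),f_{v'}(a-y')\}\,da\right]d\beta(v,y)\,d\beta(v',y').\end{aligned}\tag{4}$$

The two expressions agree by Tonelli's theorem. For a separable workload with density $f$, the bracket equals $\kappa_f(y-y')$.

**Lemma 4.2.** *If $\beta$ certifies every $J(a,h)$, then $\mathrm{Dyn}\ge\mathcal E(\beta)$.*

*Proof.* Fix $w$, and put $\ell(u,h)=M_{s_u}(J(u,h))$. In (1), substitute $u=z+y$ and write $f_v=\int_0^\infty\mathrm I\{f_v>h\}\,dh$. This gives

$$\operatorname{cost}(w)=\int_0^\infty\!\!\int\ell(u,h)\,du\,dh.$$

For $g>0$, the substitution $y'=y+\ln g$ shows that $M_{gs_u}(J(u-\ln g,h))=\ell(u,h)/g$. Applying Definition 4.1 to $gs_u$, we obtain

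$$g+\frac{\ell(u,h)}g\ge2\beta(J(u-\ln g,h)).$$

So $\beta(J(u-\ln g,h))>g$ implies $\ell(u,h)>g^2$. Lebesgue measure is translation invariant, and hence

$$\operatorname{Leb}\{u:\ell(u,h)>g^2\}\ge\operatorname{Leb}\{a:\beta(J(a,h))>g\}.$$

Integrating against $2g\,dg\,dh$ yields $\operatorname{cost}(w)\ge\mathcal E(\beta)$. □

The first certificate is the measure of an optimal static schedule.

**Lemma 4.3.** *Let $\hat s$ be an optimal static schedule and $s^*=\sqrt{\mathrm{Stat}}\;\hat s$. Then $M_{s^*}/2$ has mass $\sqrt{\mathrm{Stat}}/2$ and certifies every measurable set.*

*Proof.* The mass of $M_{s^*}$ is $\mathbf E[T_{s^*}(v)]=\sqrt{\mathrm{Stat}}$, so $s^*$ attains (3). Comparing it with $s^*+s$ gives

$$M_{s^*}(J)+M_{s^*}(J^c)\le|s|+\mathbf E[T_{s^*+s}(v)]\le|s|+M_s(J)+M_{s^*}(J^c).\qquad\square$$

**Theorem 4.4.** *For every workload with conditional densities, separable or not, and every optimal static schedule $\hat s$,*

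$$\frac{\mathrm{Stat}}{\mathrm{Dyn}}\le\frac4{\mathcal E(M_{\hat s}/\mathrm{Stat})}.$$

*Proof.* The probability measures $M_{s^*}/\sqrt{\mathrm{Stat}}$ and $M_{\hat s}/\mathrm{Stat}$ differ by a translation of $y$, which preserves energy. Apply Lemmas 4.2 and 4.3. □

To interpret the bound, run $\hat s$ on a long stream of instances and inspect it at a random moment. The current profile and the logarithm of the slowdown so far have distribution $M_{\hat s}/\mathrm{Stat}$. Given this pair $(v,y)$, the logarithm of the time spent on the instance has density $f_v(\cdot-y)$. The energy is the mean overlap of two such densities. A dynamic schedule can thus gain a large factor only if the clock reading distinguishes these situations well.

### 4.2 Separable Workloads

A *strip* is a set of the form $\{(v,y):y\in I\}$, where $I$ is an interval. For strips there is a certificate with twice the mass, which removes the factor 4.

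**Lemma 4.5.** *There is a measure of mass $\sqrt{\mathrm{Stat}}$ that certifies every strip.*

*Proof.* Consider problem (3) with a timeout $x\in[0,\infty]$:

$$G(x)=\inf_{s\ge0}\bigl(|s|+\mathbf E[\min\{T_s(v),x\}]\bigr).$$

The function $G$ is nondecreasing, with $G(0)=0$ and $G(\infty)=2\sqrt{\mathrm{Stat}}$. For $x\le x'$ and any $s,s'\ge0$,

$$\mathbf E[\min\{T_{s'+s},x'\}]\le\mathbf E[\min\{T_{s'},x\}]+\int_x^{x'}\mathbf P[T_s>t]\,dt.$$

Adding $|s|+|s'|$ and taking the infimum over $s'$ gives

$$G(x')-G(x)\le|s|+\int_x^{x'}\mathbf P[T_s(v)>t]\,dt.\tag{5}$$

With $s=0$, this shows that $G$ is 1-Lipschitz. With $s=\mathbf 1/x$, it shows that $G(\infty)-G(x)\le n/x$. So $G(e^y)/2$ is the distribution function of an atomless measure of mass $\sqrt{\mathrm{Stat}}$. Let $\beta$ be its product with the distribution of $v$. Then (5) says that $\beta$ certifies the strip between $\ln x$ and $\ln x'$. □

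**Theorem 4.6.** *Let $\mu$ have density $f$, and let $0<\epsilon<1/2$. Then*

$$\Pi(n,\mu)\le\frac{C_f(\ln(n/\epsilon^2))}{(1/2-\epsilon)^2}.$$

*If $f$ is unimodal, the denominator may be replaced by $(1-\epsilon)^2$.*

*Proof.* In general, take $\beta$ from Lemma 4.3. If $f$ is unimodal, each $J(a,h)$ is a strip, and we take $\beta$ from Lemma 4.5. In both cases Lemma 4.2 applies, and $\beta$ certifies all strips.

Apply Definition 4.1 to $s=0$ and $\{y<\ln\epsilon\}$, and then to $s=(\epsilon/n)\mathbf 1$ and $\{y>\ln(n/\epsilon)\}$. This shows that each of these two strips has mass at most $\epsilon/2$. The remaining strip has width $\ln(n/\epsilon^2)$, and restricting $\beta$ to it cannot increase the energy. If $\beta$ has total mass $B$, we obtain

$$\mathrm{Dyn}\ge\frac{(B-\epsilon)^2}{C_f(\ln(n/\epsilon^2))}.$$

Substitute $B=\sqrt{\mathrm{Stat}}/2$ or $B=\sqrt{\mathrm{Stat}}$, and use $\mathrm{Stat}\ge1$. □

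## 5 Hard Domains

All our lower bounds use one construction. There are $k$ *types*, with offsets $y_1,\dots,y_k\ge0$. Type $i$ has probability $e^{-y_i}/Z$, where $Z=\sum_ie^{-y_i}$. The algorithms are of two kinds.

- The *generalists* are indexed by a finite set $\mathcal R\subset[1,\infty]^k$. Generalist $r$ has relative runtime $e^{y_i}r_i$ on type $i$. Every type has a generalist with finite runtime.
- There are $N=n-|\mathcal R|$ *specialists*. One of them, chosen uniformly and independently of the type, has relative runtime 1. The others never finish.

Define

$$V(\mathcal R)=\min_s\sum_{i=1}^k\min_{r\in\mathcal R}\frac{r_i}{s[r]},$$

where $s$ ranges over static schedules of the generalists. When there are many specialists, they are of little use to a static schedule.

**Lemma 5.1.** *Let $0<\delta<1$ and $0<V\le V(\mathcal R)$. If $\delta N\ge Ve^{\max_iy_i}$, then $\mathrm{Stat}\ge(1-\delta)V/Z$.*

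*Proof.* Fix a static schedule $s$. At most $\delta N$ specialists have a share above $1/(\delta N)$. So with probability at least $1-\delta$, independently of the type, the successful specialist needs time at least $\delta N$. Put $t_i=\min_rr_i/s[r]$. Since $\sum_it_i\ge V$,

$$Z\,\mathbf E[T_s(v)]\ge(1-\delta)\sum_i\min\{t_i,V\}\ge(1-\delta)V.\qquad\square$$

The next lemma is the square-root rule of [11, Theorem 3.5], applied so that no classification of the types does better than $k^2$.

**Lemma 5.2.** *If the $j$th smallest entry of every $r\in\mathcal R$ is at least $2j-1$, then $V(\mathcal R)\ge k^2$.*

*Proof.* Assign each type to a generalist attaining its minimum. If $r$ receives $k_r$ types, their entries sum to at least $k_r^2$. By the Cauchy–Schwarz inequality, $\sum_{r:k_r>0}k_r^2/s[r]\ge(\sum_rk_r)^2=k^2$. □

The same coefficients produce the overlap kernel. For $q_1\ge\dots\ge q_k\ge0$,

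$$\sum_j(2j-1)q_j=\sum_{i,j}\min\{q_i,q_j\}.\tag{6}$$

For a density $f$, let $\mu_\sigma$ be the distribution of $\sigma\xi$, where $\xi$ has density $f$. When $\sigma$ is large, a dynamic schedule can use the clock to choose a generalist at negligible cost.

**Lemma 5.3.** *Let $\sigma\to\infty$ and $(\ln n)/\sigma\to\theta>0$. Fix $\mathcal R$, points $x_1,\dots,x_k\in[0,\theta)$, and a step function $r:\mathbb R\to\mathcal R$ with finitely many pieces. Then, with $\infty\cdot0=0$,*

$$\liminf\Pi(n,\mu_\sigma)\ge\frac{V(\mathcal R)}{\int\sum_ir_i(a)f(a-x_i)\,da}.$$

*Proof.* Use the offsets $y_i=\sigma x_i$. Since $\max_ix_i<\theta$, Lemma 5.1 gives $Z\cdot\mathrm{Stat}\ge(1-o(1))V(\mathcal R)$.

Fix $0<\eta<1$. At time $t$, let $w$ give a fraction $1-\eta$ of the processor to the generalist $r((\ln t)/\sigma)$. Divide the rest according to a schedule attaining $V(\mathcal R)$.

Consider type $i$ with $z=\sigma(a-x_i)$, and put $D=e^{\sigma a}$. A generalist $r$ needs $Dr_i$ units of work on this instance. Writing $T_{i,a}$ for its solution time,

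$$Z\operatorname{cost}(w)=\int\sum_i\frac{T_{i,a}}D\,f(a-x_i)\,da.$$

The reserved fraction ensures $T_{i,a}/D\le V(\mathcal R)/\eta$.

Suppose $a$ is not a breakpoint and $r_i(a)$ is finite. Between times $\eta D$ and $\eta D+Dr_i(a)/(1-\eta)$, we have $(\ln t)/\sigma=a+O(1/\sigma)$. For large $\sigma$, the main share goes to $r(a)$ throughout this period. Hence $\limsup T_{i,a}/D\le\eta+r_i(a)/(1-\eta)$. Apply the reverse Fatou lemma and let $\eta\to0$. □

## 6 The Price of Static Schedules

We can now prove the main result.

**Theorem 6.1.** *Let $f$ be a probability density. Let $\sigma\to\infty$, with $n=n(\sigma)$ satisfying $(\ln n)/\sigma\to\theta\in[0,\infty)$. If $f$ is unimodal, then*

$$\lim\Pi(n,\mu_\sigma)=C_f(\theta).$$

*For arbitrary $f$,*

$$C_f(\theta)\le\liminf\Pi(n,\mu_\sigma)\le\limsup\Pi(n,\mu_\sigma)\le4\,C_f(\theta).$$

*Proof.* The density of $\mu_\sigma$ has capacity $C_f(\Delta/\sigma)$ at length $\Delta$. The upper bounds follow from Theorem 4.6 and the continuity of $C_f$, by letting $\sigma\to\infty$ and then $\epsilon\to0$.

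The lower bound is trivial for $\theta=0$, so let $\theta>0$ and $\epsilon>0$. Empirical measures on $[0,\theta)$ are weakly dense among probability measures on $[0,\theta]$. We can therefore choose $x_1,\dots,x_k\in[0,\theta)$ with

$$\frac1{k^2}\sum_{i,j}\kappa_f(x_i-x_j)\le\frac1{C_f(\theta)}+\epsilon.$$

Let $\mathcal R$ consist of all permutations of $(1,3,\dots,2k-1)$. Lemma 5.2 gives $V(\mathcal R)\ge k^2$.

For each $a$, rank the types by decreasing $f(a-x_i)$, breaking ties by index. Let $r(a)$ give the entry $2j-1$ to the type of rank $j$. By (6),

$$\int\sum_ir_i(a)f(a-x_i)\,da=\sum_{i,j}\kappa_f(x_i-x_j).$$

The function $r$ is measurable and takes finitely many values. It agrees with a step function outside a set of arbitrarily small measure under $\sum_if(a-x_i)\,da$. All entries are bounded, so this replacement changes the integral arbitrarily little. Lemma 5.3 gives $\liminf\Pi\ge(1/C_f(\theta)+\epsilon)^{-1}$. Let $\epsilon\to0$. □

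The distinction between the two cases is necessary.

**Proposition 6.2.** *For every $\epsilon>0$ there are $f$ and $\theta$ for which, in the setting of Theorem 6.1, $\liminf\Pi(n,\mu_\sigma)\ge(4-\epsilon)C_f(\theta)$.*

The proof is in Appendix A.1. Up to constants, the capacity formula needs neither a limit nor a regularity assumption.

**Theorem 6.3.** *Let $\mu$ be any distribution on $\mathbb R$, and let $f(z)=\mu((z-1,z])$. For every $n\ge1$,*

$$\frac{C_f(\ln n)}{6000}\le\Pi(n,\mu)\le600\,C_f(\ln n).$$

Appendix A.2 gives the proof. We have not optimized the constants.

## 7 Application

We evaluate the price for several models of difficulty, each with an arbitrary independent profile.

**Corollary 7.1.** *If $\ln d$ is normal with variance $\sigma^2$, then*

$$\Pi\le1+\frac{1+\ln n}{\sigma\sqrt{2\pi}}\qquad\text{and}\qquad\Pi=\Theta\left(1+\frac{\ln n}{1+\sigma}\right),$$

*uniformly in $n$ and $\sigma>0$.*

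*Proof.* Reweighting by $d$ only shifts the normal distribution, so Theorem 3.1 gives both upper bounds.

Let $f$ be the smoothed density of Theorem 6.3, translated to have mean zero. Bound $\min\{f(z),f(z')\}$ by the value at the argument farther from zero. This gives

$$\int\kappa_f=\iint\min\{f(z),f(z')\}\,dz\,dz'\le4\int|z|f(z)\,dz\le4\sigma+1.$$

Taking $b$ uniform shows that $C_f(\Delta)\ge\Delta/(4\sigma+1)$. Theorem 6.3 and $\Pi\ge1$ give the lower bound. □

Table 1 evaluates the first bound for the number of solvers used in [11]. The values of $\sigma$ are illustrative. We have not tested separability or lognormality on those data.

| Domain | Bound on $\mathrm{Stat}/\mathrm{Dyn}$ |
|---|---|
| Arbitrary | 23 |
| Separable | 5.14 |
| Separable, lognormal, $\sigma=2$ | 1.83 |
| Separable, lognormal, $\sigma=4$ | 1.42 |
| Separable, lognormal, $\sigma=6$ | 1.28 |

Table 1: Guarantees for 23 algorithms.

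**Corollary 7.2.** *Let the difficulty exceed $t$ with probability $t^{-\alpha}$ for $t\ge1$. If $\alpha\downarrow1$ and $(\alpha-1)\ln n\to\theta<\infty$, then $\Pi\to1+\theta/2$.*

*Proof.* Suppose a measure $\nu$ on $[0,\theta]$ satisfies $\int\kappa_f(y-y')\,\nu(dy')=1$ for all $y\in[0,\theta]$. Its energy then equals its mass. By (4), energy is a squared $L^2$ norm, so the Cauchy–Schwarz inequality gives $1\le\mathcal E(b)\mathcal E(\nu)$ for every probability measure $b$ on $[0,\theta]$. Equality holds for $b$ proportional to $\nu$. Hence $C_f(\theta)$ is the mass of $\nu$.

Under the workload, $z$ is exponential with rate $\alpha-1$. Take $f(z)=e^{-z}$ for $z\ge0$, and $\sigma=1/(\alpha-1)$. Then $\kappa_f(y)=e^{-|y|}$, and $\nu=\frac12(\delta_0+\delta_\theta+\mathrm{Leb})$ satisfies the condition. Its mass is $1+\theta/2$, the known magnitude of an interval [9]. Apply Theorem 6.1. □

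Similarly, for $f$ uniform on $[0,1]$ and integer $\theta$, the measure $\nu=\delta_0+\delta_1+\dots+\delta_\theta$ gives $C_f(\theta)=1+\theta$. So the coefficient of $\rho\ln n$ in Theorem 3.1 cannot be reduced.

Finally, suppose the profile distribution is known but the scale is not. This is the situation when a portfolio will run on a processor of unknown speed.

**Corollary 7.3.** *For every profile distribution and every randomized dynamic schedule $w$,*

$$\sup_{d\ge1}\frac{\mathbf E[T_w(dv)]}d\ge\mathrm{Stat}.$$

*An optimal static schedule attains the value $\mathrm{Stat}$ at every $d$.*

*Proof.* Average over $\ln d$ uniform on $[0,L]$. By Theorem 3.1, the average is at least $\mathrm{Stat}/(1+(1+\ln n)/L)$. Let $L\to\infty$. The last claim holds because $T_s(dv)=d\,T_s(v)$. □

## 8 Conclusions

When difficulty is independent of the profile, the possible gain from a dynamic schedule falls from $n$ to at most $2+\ln n$. It is governed by one quantity, the capacity of $[0,\ln n]$ under the overlap kernel. The gain disappears as a unimodal difficulty distribution becomes wide compared with $\ln n$. This offers an explanation for the observation in [11], and identifies conditions under which learning only fixed shares loses little.

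The exact formula is asymptotic, and the exact price at fixed $n$ remains open. For workloads that are not separable, Theorem 4.4 gives an upper bound but no characterization. It would also be useful to estimate its energy term from solver data, and to treat schedulers that observe partial progress.

## Appendix A. Proofs of Theorems

### A.1 Proof of Proposition 6.2

*Proof.* We use a density whose translates behave like independent random sets. Fix $0<p<1$ and an integer $q\ge1$. Form $H\subseteq\mathbb Z_k$ by including each residue independently with probability $p$.

For $j\le q$ and distinct residues $a_1,\dots,a_j$, count the $i\in\mathbb Z_k$ such that $a_j-i\in H$ and $a_l-i\notin H$ for all $l<j$. This count has mean $kp(1-p)^{j-1}$. It changes by at most $q$ when the membership of one residue changes. By the bounded differences inequality [10], it deviates from its mean by $k^{2/3}$ or more with probability at most $2\exp(-2k^{1/3}/q^2)$. There are at most $qk^q$ tuples. So for large $k$ we can fix $H$ such that every count is $(1+o(1))kp(1-p)^{j-1}$. In particular, $|H|=(p+o(1))k$.

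Use types $i=0,\dots,k-1$, with $x_i=i$ and $\theta=k$. For each residue $a$ there is a generalist whose $i$th entry is 1 if $a-i\in H$ and $\infty$ otherwise. Given a static schedule, let $a_1,\dots,a_q$ be the generalists with the largest shares, in decreasing order. Each type counted for $a_1,\dots,a_j$ contributes $1/s[a_j]$. By the Cauchy–Schwarz inequality,

$$V(\mathcal R)\ge(1-o(1))\,kp\left(\sum_{j=0}^{q-1}(1-p)^{j/2}\right)^2.$$

Let $f$ be uniform on $\{z\in[0,k^2):\lfloor z\rfloor\bmod k\in H\}$. Its height is $\rho=1/(k|H|)$. For $a\in[0,k^2+k)$, let $r(a)$ be the generalist $\lfloor a\rfloor\bmod k$, and let $r$ be constant elsewhere. Then $r_i(a)=1$ whenever $f(a-i)>0$. The denominator in Lemma 5.3 is therefore $k$.

For a probability measure $b$ on $[0,k]$, the function $(a,h)\mapsto b\{y:f(a-y)>h\}$ has integral 1. It vanishes outside a rectangle of area $\rho(k^2+k)$. By (4) and the Cauchy–Schwarz inequality,

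$$C_f(k)\le\rho(k^2+k)=\frac{1+o(1)}p.$$

Consequently, with $o(1)$ referring to $k\to\infty$,

$$\frac{\liminf_\sigma\Pi(n,\mu_\sigma)}{C_f(k)}\ge(1-o(1))\left(p\sum_{j=0}^{q-1}(1-p)^{j/2}\right)^2.$$

As $q\to\infty$, the square tends to $(1+\sqrt{1-p})^2$. Choose $p$ small, then $q$ large, then $k$ large. □

### A.2 Proof of Theorem 6.3

*Proof.* The proof has four steps.

STEP 1: THE UPPER BOUND. The function $f$ is the density of $z$ plus an independent uniform variable on $[0,1]$. Apply Lemma 2.5, Theorem 4.6 with $\epsilon=1/4$, and Lemma 2.7:

$$\Pi(n,\mu)\le16e\,C_f(\ln n+3)\le16e\,\bigl(C_f(\ln n)+12\bigr)\le600\,C_f(\ln n).$$

STEP 2: THE DOMAIN. If $\ln n<3$, then $C_f(\ln n)\le12$ and the lower bound is trivial. Otherwise, let $k$ be the largest power of two with $3k\le\ln n$. Then $C_f(\ln n)\le6C_f(k)$.

Draw $y_1,\dots,y_k$ independently from a measure attaining $C_f(k)$. The mean of $\sum_{i,j}\kappa_f(y_i-y_j)$ is at most $k+k^2/C_f(k)$. Since $C_f(k)\le4k$, we can fix offsets in $[0,k]$ with

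$$\sum_{i,j}\kappa_f(y_i-y_j)\le\frac{5k^2}{C_f(k)}.\tag{7}$$

Let $\mathcal R$ consist of the distinct permutations of the vector whose $j$th entry is $2^{1+\lceil\log_2j\rceil}$. This entry lies in $[2j,4j)$. Moreover,

$$|\mathcal R|=\prod_{l=1}^{\log_2k}\binom{2^l}{2^{l-1}}\le4^k.$$

Thus $N\ge e^{3k}-4^k\ge2k^2e^k$. Lemmas 5.1 and 5.2, with $\delta=1/2$ and $V=k^2$, give $Z\cdot\mathrm{Stat}\ge k^2/2$.

STEP 3: THE DYNAMIC SCHEDULE. For $a\in\mathbb R$, let $\pi_a(i)$ be the rank of type $i$ in decreasing order of $f(a-y_i)$, with ties broken by index. Define $l_a(i)=\lceil\ln\pi_a(i)\rceil$. For each $a$ and each integer $l\ge0$, at most $e^l$ types have $l_a(i)=l$.

Fix $\phi\in[0,1)$. The schedule has one round for each $u\in\phi+\mathbb Z$, in increasing order. Round $u$ lasts $8e^u$, so it ends by time $13e^u$.

To choose its algorithm, let $\lambda_u(i)$ be the least integer $l\ge0$ with $l_{u-l}(i)=l$, or $\infty$ if there is none. At most $\sum_{j=0}^le^j\le2e^l$ types have $\lambda_u(i)\le l$. Sorting the types by $\lambda_u$ therefore gives a generalist $r\in\mathcal R$ with $r_i\le8e^{\lambda_u(i)}$ for all $i$. Round $u$ runs this generalist.

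STEP 4: ITS COST. Consider type $i$ with log-difficulty $z$. Let $a$ be the point of $\phi+\mathbb Z$ in $[z+y_i,z+y_i+1)$. Put $l=l_a(i)$ and $u=a+l$. Then $\lambda_u(i)\le l$, so the generalist of round $u$ needs at most $8e^{z+y_i+l}\le8e^u$ units of work. The instance is solved by time

$$13e^u\le13e^2\,\pi_a(i)\,e^{z+y_i}\le100\,\pi_a(i)\,e^{z+y_i}.$$

Given the type $i$, each $a\in\phi+\mathbb Z$ occurs with probability $f(a-y_i)$. Hence

$$Z\cdot\mathrm{Dyn}\le100\sum_{a\in\phi+\mathbb Z}\sum_i\pi_a(i)f(a-y_i).$$

Average over $\phi$, and use $\pi_a(i)\le2\pi_a(i)-1$ together with (6) and (7). This gives $Z\cdot\mathrm{Dyn}\le500k^2/C_f(k)$. Combining with Step 2,

$$\Pi(n,\mu)\ge\frac{C_f(k)}{1000}\ge\frac{C_f(\ln n)}{6000}.\qquad\square$$
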